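# A polynomial turnpike and a logarithmic gain in the optimization of the exclusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the stationary current of the open totally asymmetric simple exclusion process with $n$ sites over all jump rates whose average is at most one. In the mean-field approximation, known as the ribosome flow model, the optimal rates approach a constant exponentially fast away from the ends of the chain, and the optimal current is $1/4+\Theta(1/n)$. We prove that the stochastic process also has a turnpike, uniformly in $n$, but that both quantitative predictions of the approximation fail. The approach to the turnpike is polynomial and is not summable, and the optimal current is $1/4+\Theta(\ln n/n)$. The proofs rest on two new estimates for last passage percolation: a Hardy-type inequality near a wall, and a bound on the effect of inserting or deleting columns.

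## I. Introduction

The totally asymmetric simple exclusion process (TASEP) is a basic model of one-dimensional transport. It was introduced to describe ribosomes moving along an mRNA molecule [14], and it also describes queues in series with blocking. In both settings one wants to distribute a limited budget of jump rates so that the flow is maximal. Our main result shows that the optimal rates have a turnpike structure, and determines the order of the gain that they achieve.

In optimal control, a turnpike is a steady state near which optimal trajectories stay, except close to their endpoints [5]. Kaminer, Kriecherbauer, Grüne and Margaliot [9] found this structure in the ribosome flow model (RFM), the mean-field approximation of TASEP, building on [16], [22]. Massas et al. [15] extended it to several RFMs that share a budget. These results depend on expressing the RFM flow through the Perron root of a tridiagonal matrix, which turns the optimality conditions into a planar recursion.

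No such reduction is known for TASEP. For general rates, its current is studied through simulations and series expansions [19]. It is also delicate: Basu, Sidoravicius and Sly [2] proved that slowing a single bond by any amount lowers the current of an infinite chain. We know of no earlier result on the large-$n$ structure of the optimal TASEP rates, or on the order of the optimal gain.

Section II formulates the problem and relates it to two applications. The results are stated in Section III and proved in Section IV. Section V solves a small case explicitly, and Section VI lists what remains open.

We write $1_m$ for the all-ones vector in $\mathbb R^m$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the length of the chain.

## II. Current optimization problem

Consider sites $1,\dots,n$, each holding at most one particle. A particle enters site $1$ at rate $\lambda_0$ if that site is empty. It jumps from site $i$ to an empty site $i+1$ at rate $\lambda_i$, and it leaves site $n$ at rate $\lambda_n$. This is an irreducible Markov chain with $2^n$ states.

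Let $J(\lambda)$ be the stationary current, that is, the long-run number of particles that leave per unit time. It is a smooth function on $\mathbb R^{n+1}_{>0}$, homogeneous of degree one, with $J(\lambda)\le\min_i\lambda_i$. For equal rates [4],
$$J(1_{n+1})=\frac{n+2}{4n+2}.\tag{1}$$

**Problem 1.** Maximize $J(\lambda)$ over $\lambda\in\mathbb R^{n+1}_{>0}$ subject to $\sum_{i=0}^n\lambda_i\le n+1$.

The maximizer is unique (Lemma 6). We denote it by $\bar\lambda$ and put $\bar J:=J(\bar\lambda)$.

### A. Maximizing the protein production rate

In the translation model, $J$ is the protein production rate. The RFM replaces it by $R(\lambda)$, the inverse square of the Perron root of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\lambda_i^{-1/2}$ [16]. Let $\lambda^{\rm mf}$ maximize $R$ under the same budget, and put $\bar R:=R(\lambda^{\rm mf})$. By [9], for $n\ge36$,
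$$1+\frac1n<4\bar R<\Big(1-\frac{4\ln2}{n+1}\Big)^{-1},\qquad 0<4\bar R-\lambda^{\rm mf}_i<2^{-\min\{i,n-i\}}.\tag{2}$$
We determine which of these conclusions survive when correlations between particles are kept.

### B. Allocating work in a production line

Each bond can also be viewed as a server with mean service time $1/\lambda_i$, which is blocked while the next site is occupied. Here one usually fixes the total work $\sum_i1/\lambda_i$. For closely related lines, Hillier and Boling [6] found numerically that it pays to give more work to the end stations. This is called the bowl phenomenon. Theorem 3 gives the order of the best possible gain for the TASEP line.

## III. Main results

**Theorem 2.** *There are absolute constants $c,C,\delta>0$ such that for every $n\ge2$,*
$$\frac14+c\,\frac{\ln n}{n}\le\bar J\le\frac14+C\,\frac{\ln n}{n},\tag{3}$$
$$|\bar\lambda_i-4\bar J|\le\frac{C}{(1+\min\{i,n-i\})^{\delta}},\qquad i=0,\dots,n,\tag{4}$$
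*and*
$$\sum_{i=0}^n|\bar\lambda_i-\lambda^*|\ge c\ln n-C\qquad\text{for every }\lambda^*\in\mathbb R.\tag{5}$$

The logarithm comes from the next result. It measures how much a chain can be slowed down while keeping the current $1/4$ of the infinite homogeneous chain.

**Theorem 3.** *There is $c_0\in(0,1]$ such that, for every $n\ge1$, the rates $\lambda_i=(1+c_0/(i+1))^{-1}$ satisfy $J(\lambda)\ge1/4$. Conversely, all rates with $J(\lambda)\ge1/4$ satisfy*
$$\sum_{i=0}^n(\lambda_i^{-1}-1)\le C\ln(n+1).\tag{6}$$

We point out four consequences.

First, by (3) and (4), $|\bar\lambda_i-1|<\varepsilon$ except within distance $C\varepsilon^{-1/\delta}$ of the ends, whatever the value of $n$. Thus TASEP has the turnpike property in the sense of [5], [9].

Second, (5) excludes every summable bound in place of (4), even if the turnpike value may depend on $n$. In particular, the exponential estimate in (2) is false for TASEP, and $\delta$ cannot exceed one.

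Third, the mean-field design captures a vanishing fraction of the available gain. The current is monotone in the rates, so (1) and (2) give $J(\lambda^{\rm mf})\le1/4+C/n$.

Fourth, Theorem 3 and homogeneity show that the maximal current under the work constraint $\sum_i1/\lambda_i=n+1$ is also $1/4+\Theta(\ln n/n)$.

## IV. Proofs

Subsection A collects the tools, and Subsection B proves Theorem 3. In Subsection C we deduce (3) and (5), and translate optimality into a statement about a last passage geodesic. Subsections D–G prove (4) by shifting part of this geodesic sideways at almost no cost.

### A. Last passage percolation

Put $N:=n+1$. Attach independent mean-one exponential weights $\omega(s,x)$ to the points of $\mathbb Z^2$ with $s+x$ even. We call $s$ the time and $x$ the column. A path moves one column to the left or right in each time step. Whenever we consider a pair of points $u,v$, we assume that a path joins them, and write $\ell\ge1$ for its duration and $r$ for its displacement.

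The weight $W(\gamma)$ of a path is the sum of the weights of its points, omitting the first. Let $L(u,v)$ be the maximal weight of a path from $u$ to $v$. A maximizing path is a *geodesic*.

The *strip* consists of the columns $1,\dots,N$. For a profile $\tau\in\mathbb R^N_{>0}$, define $W_\tau$ and $L_\tau$ using only paths in the strip and the weights $\tau_x\omega(s,x)$. Let $G_T(\tau)$ be the maximum of $W_\tau$ over all such paths from time $0$ to time $T$. The following representation is standard; see, e.g., [8].

**Lemma 4.** *If $\tau_x=1/\lambda_{x-1}$ for $x=1,\dots,N$, then $g(\tau):=\lim_{T\to\infty}EG_T(\tau)/T=1/(2J(\lambda))$.*

*Proof.* Start from the empty chain, and let $H(j,x)$ be the moment of the $j$th jump over the bond with rate $\lambda_{x-1}$. By the exclusion rule and memorylessness, we may take
$$H(j,x)=\max\{H(j,x-1),H(j-1,x+1)\}+\tau_x\omega(2j+x,x),$$
where terms that do not exist are zero. Hence $H(j,1)$ and $G_{2j}(\tau)$ differ by at most a sum of $O_N(1)$ weights. Since $H(j,1)/j\to1/J$ almost surely, the subadditive ergodic theorem gives the claim. ∎

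Thus $g$ is smooth, convex, nondecreasing, homogeneous of degree one, and invariant under reversal of the profile. Convexity of this kind is familiar in queueing theory [18]. By (1),
$$g(1_m)=2-\frac3{m+1},\qquad m\ge2.\tag{7}$$
Call $\tau$ *admissible* if $g(\tau)\le2$, that is, if $J\ge1/4$. Admissible profiles form a convex set and satisfy $\tau_x\le4$. The restriction of an admissible profile to an interval of at least two columns is admissible.

We use three known estimates. Let $\mu(\ell,r):=\ell+\sqrt{\ell^2-r^2}$. This function is superadditive, and $2\ell-r^2/\ell\le\mu(\ell,r)\le2\ell$.

1. For $z\ge0$,
$$P\big(|L(u,v)-\mu(\ell,r)|>z\sqrt\ell\,\big)\le Ce^{-cz}.\tag{8}$$
If $|r|\le\ell/2$, then $\sqrt\ell$ may be replaced by $\ell^{1/3}$. This follows from Johansson's identification of the passage time with the largest eigenvalue of a complex Wishart matrix [7], together with [13, Theorem 2]. Deviations beyond a large multiple of $\ell$ are covered by a union bound over paths.

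2. For even $\ell$, let $L^-(\ell)$ be the maximal weight from $(0,0)$ to $(\ell,0)$ within $\{x\le0\}$. By [1, Theorem 1.3], $(L^-(\ell)-2\ell)/(2\ell^{1/3})$ converges to the GSE Tracy–Widom law. This law and each $L^-(\ell)$ are unbounded above, so for every $M$,
$$\inf_{\ell}P\big(L^-(\ell)\ge2\ell+M\ell^{1/3}\big)>0.\tag{9}$$

3. A function of independent mean-one exponentials that is $1$-Lipschitz in the Euclidean norm exceeds its mean by $z$ with probability at most $Ce^{-cz}$ [12]. If $\tau$ is admissible and $r=0$, then $L_\tau(u,v)$ is $4\sqrt\ell$-Lipschitz, and concatenation shows that its mean is at most $2\ell$. In that case
$$P\big(L_\tau(u,v)>2\ell+z\sqrt\ell\,\big)\le Ce^{-cz}.\tag{10}$$

We also need a consequence of curvature. Suppose that a geodesic, for $L$ or for $L_\tau$, has average velocities $\upsilon_1,\upsilon_2$ on two adjacent time intervals of length $\ell$. Suppose also that its weights on these intervals and on their union are within $\epsilon$ of the corresponding values of $\mu$. Since the second derivative of $\sqrt{1-\upsilon^2}$ is at most $-1$,
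$$|\upsilon_1-\upsilon_2|\le\sqrt{12\epsilon/\ell}.\tag{11}$$

From now on, $T=8^K$ is large and tends to infinity with $N$ fixed. A *cell of level $k$* is a set $\{j8^k+1,\dots,(j+1)8^k\}\subset\{1,\dots,T\}$. A *tree* $\mathcal T$ is a random collection of cells that contains $\{1,\dots,T\}$ and the parent of each of its other members. Let $\mathcal T_k$ be its cells of level $k$, and put $\nu_k:=E|\mathcal T_k|$.

A family $(Z_Q)$ of nonnegative variables, indexed by the cells of level $k$, is *local* if $Z_Q$ depends only on weights at times within $10\cdot8^k$ of $Q$. Weights from a second, independent array are allowed. The next lemma, an instance of the usual entropy inequality, limits how much a tree can profit from selecting cells.

**Lemma 5.** *Let $(Z_Q)$ be local, with $Ee^{Z_Q}\le e^\alpha$. For every tree, however it depends on the weights, and for $k\le k'\le K$,*
$$E\sum_{Q\in\mathcal T_k}Z_Q\le\alpha\,8^{k'-k}\nu_{k'}+C\sum_{j>k'}\nu_j.$$

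*Proof.* Let $\mathcal S$ be the part of $\mathcal T$ at levels $k'$ and above. To each possible value of $\mathcal S$ assign the mass $2^{-8i}$, where $i$ is its number of cells above level $k'$. These masses sum to one, since they describe a branching process that keeps each child with probability $1/2$.

Split the cells of level $k$ into $21$ residue classes. Within a class the $Z_Q$ are independent. Fix a class, and let $\Phi(\mathcal S)$ be the sum of $Z_Q-\alpha$ over the cells of this class that lie in a level-$k'$ cell of $\mathcal S$. For each deterministic value of $\mathcal S$ we have $Ee^{\Phi}\le1$. Summing over these values gives $E[2^{-8i}e^{\Phi(\mathcal S)}]\le1$ for the random $\mathcal S$. By Jensen's inequality, $E\Phi(\mathcal S)\le8\ln2\sum_{j>k'}\nu_j$. Now add the classes. ∎

### B. Proof of Theorem 3

*Proof of (6).* Let $\tau$ be admissible, and put $V(x):=\sum_{y\le x}(\tau_y-1)$. Let $Y_m\in\{1,\dots,m\}$ have law $\nabla g(1_m)/g(1_m)$, which is a probability vector by Euler's identity. Convexity and homogeneity give $\nabla g(1_m)^\top\tau'\le g(\tau')$ for every $\tau'$. Apply this to restrictions of $\tau$ and use (7):
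$$E\tau_{x+Y_m}\le1+2/m,\qquad0\le x\le N-m.\tag{12}$$
Summation gives
$$EV(x'+Y_m)-EV(x+Y_m)\le2(x'-x)/m,\qquad0\le x\le x'\le N-m.\tag{13}$$

We may assume $N\ge16$. Define $j_*$ by $2^{j_*+3}\le N<2^{j_*+4}$. Take independent variables $U_j$ distributed as $Y_{2^j}$, and for $1\le j\le j_*$ put
$$V_j^-:=EV(2^{j+2}+U_j+U_{j+1}),\qquad V_j^+:=EV(N-2^{j+2}+U_j+U_{j+1}).$$
Condition on $U_{j-1},U_{j+1}$ and apply (13) with $m=2^j$. This gives $V_j^--V_{j-1}^-\le8$ and $V_{j-1}^+-V_j^+\le8$ for $2\le j\le j_*$. In the same way, $V_{j_*}^+-V_{j_*}^-\le32$. Since $\tau_x\le4$, both $V_1^-$ and $V(N)-V_1^+$ are at most $C$. Adding these inequalities yields $V(N)\le16\log_2N+C$. ∎

*Proof of the first assertion.* Let $\mathcal F$ be generated by the weights in $\{x\ge1\}$. Let $\gamma=(X_s)_{s=0}^T$ be any $\mathcal F$-measurable path in the strip. We show that
$$E\sum_{s=1}^T\Big(1+\frac{c_0}{X_s}\Big)\omega(s,X_s)\le2T+o(T).\tag{14}$$
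Applied to the maximizing path, this proves that $\tau_x=1+c_0/x$ is admissible.

The idea is that a path close to the wall can be improved by detours through $\{x\le0\}$, whereas no path in the plane collects weight at a rate above $2$. Improvement by local detours goes back to van den Berg and Kesten [20], and a multiscale form is central to [2]. Write $\hat W$ and $\hat L$ for $W$ and $L$ minus twice the duration.

*Step 1: the cost of reaching the wall.* Let $u$ have its column in $[0,4^k)$, where $k\ge1$. Put $u_0:=u$, and define $u_j\in8^j\mathbb Z\times4^j\mathbb Z$ for $j=1,\dots,k$ as follows. Its time exceeds that of $u_{j-1}$ by a number in $[8^j,2\cdot8^j)$. Its column is that of $u_{j-1}$ rounded down to a multiple of $4^j$. Then $u^+:=u_k$ lies in column $0$, at most $3\cdot8^k$ steps after $u$. Define $u^-$ in the same way, backward in time.

For a cell $Q$ of level $k$, let $Z_Q$ be the least $z\ge0$ such that for all $u\in Q\times[0,4^k)$:

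- $\hat L(u,u^+)\ge-2^kz$ and $\hat L(u^-,u)\ge-2^kz$;
- every path through $u$ collects weight at most $8^kz$ during $Q$.

At most $C32^{k-j}$ pairs $(u_{j-1},u_j)$ occur. By the $\ell^{1/3}$ form of (8), all of them, for all $j$, satisfy $\hat L(u_{j-1},u_j)\ge-2^j(z+C(k-j+1))$ with probability at least $1-Ce^{-cz}$. These bounds sum to at least $-C2^k(z+1)$. The second requirement is handled by a union bound over paths. Hence $P(Z_Q>z)\le Ce^{-cz}$, and the family is local.

Define $k(s)$ by $4^{k(s)-1}\le X_s<4^{k(s)}$. Let $\mathcal T_k$ consist of the cells of level $k$ that contain a time $s$ with $k(s)\le k$. These form a tree. Put $\mathcal Z:=\sum_k2^k\sum_{Q\in\mathcal T_k}Z_Q$. Grouping times by $k(s)$, and applying Lemma 5 to $cZ_Q$ with $k'=k$, we get
$$\sum_{s=1}^T\frac{\omega(s,X_s)}{X_s}\le4\mathcal Z,\qquad E\mathcal Z\le C\sum_k2^k\nu_k.\tag{15}$$

*Step 2: disjoint intervals.* Go through the times $1,\dots,T$ in order of increasing $k(s)$. Mark $s$ unless a previously marked time lies within $10\cdot8^{k(s)}$ of it. Let $s_1<\dots<s_I$ be the marked times, and put $s_0:=0$, $s_{I+1}:=T$ and $\ell_i:=s_{i+1}-s_i$. Then $\ell_0,\ell_I=O_N(1)$, and
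$$\ell_i>10\cdot8^{\max\{k(s_i),k(s_{i+1})\}},\qquad1\le i<I.$$
Every time in a cell of $\mathcal T_k$ is within $11\cdot8^k$ of a marked time. Therefore $8^k|\mathcal T_k|\le\sum_i\min\{\ell_i,23\cdot8^k\}$. Multiply by $4^{-k}$ and sum over $k$. With $\Xi:=\sum_{i=1}^{I-1}\ell_i^{1/3}$, (15) gives
$$E\mathcal Z\le C_1E\Xi+O_N(1),\tag{16}$$
where $C_1\ge1$ is absolute.

*Step 3: detours.* Put $v_i:=(s_i,X_{s_i})$. For $1\le i<I$, the $i$th detour has three parts: a geodesic from $v_i$ to $v_i^+$, the best path from $v_i^+$ to $v_{i+1}^-$ within $\{x\le0\}$, and a geodesic from $v_{i+1}^-$ to $v_{i+1}$. Here $v_i^\pm$ are formed at level $k(s_i)$. The middle part lasts at least $0.4\ell_i$ steps.

Set $M:=2C_1+1$. By (9), there is an absolute $p\in(0,1)$ such that, given $\mathcal F$, the upper $p$-quantile of $\hat W$ on the middle part is at least $M\ell_i^{1/3}$. Form $\gamma'$ from $\gamma$ by taking the $i$th detour exactly when this quantile is exceeded.

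Given $\mathcal F$, each detour is taken with probability exactly $p$. The decision is conditionally independent of the weights of its first and third parts, which involve other times. Hence
$$E\hat W(\gamma')\ge(1-p)E\hat W(\gamma)+pME\Xi-2pE\mathcal Z-O_N(1).$$
The endpoints of $\gamma'$ lie in the strip, so (8) gives $E\hat W(\gamma')\le o(T)$. With (16), this yields $E\hat W(\gamma)\le-pE\Xi+o(T)$. Now (15) and (16) prove (14) for $c_0:=p/(4C_1)$. ∎

### C. The optimality condition

**Lemma 6.** *Problem 1 has a unique solution, and $\bar\lambda_i=\bar\lambda_{n-i}$. Put*
$$\theta_x:=\frac{\bar\lambda_{x-1}}{4\bar J},\qquad\tau_x:=\frac1{\theta_x},\qquad S:=\sum_{x=1}^N\theta_x=\frac N{4\bar J}.$$
*Then $g(\tau)=2$, $\ \partial_xg(\tau)=2\theta_x^2/S$, $\ N/4\le S\le N$, and*
$$c\ln N\le N-S\le C\ln N,\qquad\sum_{x=1}^N(\theta_x-1)^2\le C\ln N.\tag{17}$$

*Proof.* By homogeneity, Problem 1 amounts to minimizing $\sum_x1/\tau_x$ over admissible profiles. This function is strictly convex, and it diverges when a coordinate tends to zero. The minimizer therefore exists, is unique and symmetric, and has $g=2$. The Lagrange condition makes $\nabla g$ proportional to $(\theta_x^2)$, and Euler's identity gives the factor. The bounds on $S$ hold because $\tau_x\le4$ and $1_N$ is admissible.

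Comparison with the profile $1+c_0/x$ gives $N-S\ge c\ln N$. The inequality $1-\theta_x\le\tau_x-1$ and (6) give $N-S\le C\ln N$. Finally, $\nabla g(\tau)^\top1_N\le g(1_N)\le2$ says that $\sum\theta_x^2\le S$. Hence $\sum(\theta_x-1)^2\le N-S$. ∎

*Proof of (3) and (5).* Since $\bar J-1/4=(N-S)/(4S)$, Lemma 6 gives (3).

Next, average (12) over $x$, with $m=\lceil N/2\rceil$, and use $\theta_x\ge2-\tau_x$. We obtain a probability vector $\beta$ with $\beta_x\le2/N$ and $\sum\beta_x\theta_x\ge1-4/N$. For every real $\theta^*$,
$$N-S-4\le\sum_x(N\beta_x-1)(\theta_x-\theta^*)\le\sum_x|\theta_x-\theta^*|.$$
As $4\bar J\ge1$, this proves (5). ∎

For the rest of the section, $\tau$ is the profile of Lemma 6, and $\gamma=(X_s)$ attains $G_T(\tau)$. This path is almost surely unique apart from $X_0$. Its expected weights in the individual columns form a subgradient of the convex function $EG_T$ at $\tau$. Since $g$ is differentiable,
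$$\frac1T\,E\sum_{s=1}^T\omega(s,X_s)\mathbf 1\{X_s=x\}\longrightarrow\frac{2\theta_x^2}{S}.\tag{18}$$
This is the counterpart of the equal-sensitivity condition in [9]. The event $\{X_s=x\}$ is increasing in $\omega(s,x)$, and is therefore positively correlated with it. Thus, for large $T$,
$$E\,\#\{1\le s\le T:X_s=x\}\le9\theta_x^2\,T/N.\tag{19}$$

### D. The geodesic moves slowly

In Subsections D–F we fix a scale $D=8^k\le N^{6/5}$, and put $d:=D^{11/12}$ and $\Lambda:=\ln^2D$. We assume that, for some constant $A$,
$$\sum_{x\le\min\{z,N\}}(\theta_x-1)^2\le A\ln^2z\qquad\text{for all }z\ge D.\tag{H}$$
Since $|\tau_x-1|\le4|\theta_x-1|$, a similar bound holds for $\tau$. Constants may depend on $A$, and $D$ is assumed large in terms of $A$. A probability is *negligible* if it is $O(D^{-j})$ for every $j$. Hypothesis (H) is verified in Subsection G.

For a cell $Q$ of length $D$, let $\mathcal R_Q$ be the box of points with time within $2D$ of $Q$ and column $|x|\le5D$. Call $Q$ *regular* if:

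- all pairs in $\mathcal R_Q$ satisfy $|L(u,v)-\mu(\ell,r)|\le\Lambda\sqrt\ell$;
- all pairs in $\mathcal R_Q$ that lie in the strip and have $r=0$ satisfy $L_\tau(u,v)\le2\ell+\Lambda\sqrt\ell$.

By (8) and (10), a cell fails to be regular with negligible probability.

**Lemma 7.** *Let $Q$ be regular. If $u,v\in\mathcal R_Q$ lie in the strip, have columns at most $2D$, and have $\ell\le2D$, then $|L_\tau(u,v)-\mu(\ell,r)|\le C\Lambda^2\ell^{5/6}$.*

*Proof.* Call a column $x\le5D$ of the strip exceptional if $|\tau_x-1|>\ell^{-1/6}$. By (H), the number $e$ of such columns is at most $C\Lambda\ell^{1/3}$.

For the upper bound, follow any path from $u$ to $v$. Whenever it is in an exceptional column, split off the loop that ends at its last visit to that column. This produces at most $e$ loops and $e+1$ other segments. Among the counted points of each of these other segments, only the last can be exceptional, and its weight $\omega$ is at most $1+\Lambda$. Apply the second regularity condition to the loops and the first to the segments. By superadditivity of $\mu$, the $\tau$-weight of the path is at most
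$$\mu(\ell,r)+\Lambda\sqrt{(2e+1)\ell}+\ell^{-1/6}L(u,v)+C(e+1)\Lambda.$$
This is of the required size.

For the lower bound, we may assume that $\ell^{1/6}$ exceeds a large multiple of $\Lambda^2$, since otherwise the claim is trivial. Let $h$ be an even integer nearest to $\ell^{1/3}$. Call a column $x\le4D$ clean if $[x-h,x+h]$ lies in the strip and contains no exceptional column. The other columns in $[1,\min\{N,4D\}]$ lie in $e+2$ intervals of length $2h+1$. Their number is at most $C\Lambda\ell^{2/3}$, which is much less than $D^{5/6}\le N$.

Choose a guide path from $u$ to $v$ in the strip as follows.

- If $|r|\ge\ell^{5/6}$, it stays within distance two of the straight segment. It then crosses each of the above intervals in at most $Ch\ell^{1/6}$ steps.
- If $|r|<\ell^{5/6}$, it runs at full speed to a nearest clean column, oscillates there, and runs at full speed to $v$.

In both cases, apart from $C\Lambda\ell^{5/6}$ steps, the guide consists of pieces of $h$ steps that start in clean columns and have $\mu$-value at least $(h/\ell)\mu(\ell,r)-C\sqrt h$. Replace each such piece by the $L$-geodesic with the same endpoints. It stays in the strip, and its $\tau$-weight is at least
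$$(1-\ell^{-1/6})\big((h/\ell)\mu(\ell,r)-C\Lambda\sqrt h\big).$$
Summing over the pieces completes the proof. ∎

**Lemma 8.** *Let $Q$ be regular, and neither the first nor the last cell. If $s\in Q$ and $X_s\le d$, then*
$$|X_{s\pm\ell}-X_s|\le C\Lambda\ell^{11/12},\qquad1\le\ell\le D.$$

*Proof.* Double $\ell$ until it reaches a value $\ell'\in(D/2,D]$. By Lemma 7 and (11), the average velocity on $[s,s+\ell]$ is within $C\Lambda\ell^{-1/12}$ of the average velocity $\upsilon_+$ on $[s,s+\ell']$. The same holds backward in time, with the average velocity $\upsilon_-$ on $[s-\ell',s]$.

Lemma 7 and (11) also give $|\upsilon_+-\upsilon_-|\le C\Lambda D^{-1/12}$. The wall forces $\upsilon_+\ge-2d/D$ and $\upsilon_-\le2d/D$. Hence $|\upsilon_\pm|\le C\Lambda D^{-1/12}$. ∎

When $d\ll N$, the geodesic seldom visits the first $d$ columns. We must exclude the possibility that it does so mainly in atypical cells. Call a cell $Q$ of any level *low* if $X_s\le|Q|^{11/12}$ for some $s\in Q$. The low cells form a tree, and $\nu_j$ now refers to this tree.

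**Lemma 9.** *If $(Z_Q)$ is a local family on the cells of length $D$, and $Ee^{Z_Q}\le1+D^{-25}$, then*
$$E\sum_{Q\text{ low}}Z_Q\le CD^{-2}\,T/N.$$

*Proof.* Let $M:=\max_{k\le j\le K}8^{j/13}\nu_jN/T$. Lemma 5 with $k'=26k$ gives
$$E\sum_{Q\text{ low}}Z_Q\le C\sum_{j\ge26k}\nu_j\le CMD^{-2}\,T/N.\tag{20}$$
It remains to show that $M\le C$. If $8^j>N^{6/5}$, the trivial bound $\nu_j\le T8^{-j}$ makes the $j$th term in the definition of $M$ at most one.

Consider level $k$. By Lemma 8, $\gamma$ stays below column $C\Lambda d$ throughout any regular low cell other than the first and the last. By (19) and (H), the expected number of these cells is at most $C\Lambda(d/D)T/N$. Apply (20) to the indicators of irregular cells. For large $T$ we obtain
$$D^{1/13}\nu_kN/T\le C\Lambda D^{1/13-1/12}+CMD^{1/13-2}+1\le C+M/2.$$
Hypothesis (H) persists when $D$ is increased, so the same bound holds at every level $j\ge k$ with $8^j\le N^{6/5}$. Therefore $M\le C+M/2$. ∎

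### E. Deleting columns along a moving cut

Let $\sigma$ be the largest power of two with $\sigma^{288}\le d$, and set
$$m:=\sigma^6,\qquad w:=m^{11},\qquad t:=mw=m^{12}\le d^{1/4}.$$
Divide time into *slabs* $(jw,(j+1)w]$, and put $\zeta(s):=s-jw$ on the $j$th slab. For an integer $q\ge0$, define
$$\omega^{[q]}(s,x):=\begin{cases}\omega(s,x),&x\le\zeta(s),\\ \omega(s,x+2q),&x>\zeta(s).\end{cases}$$
This array has the same law as $\omega$. In $t$ steps, a path may cross the sawtooth $\zeta$ about $2m$ times. The next lemma shows that the total effect of the deletion is much smaller than $m$.

**Lemma 10.** *Let $u,v$ have times $0$ and $t$, with $|r|\le2t/\sigma$. For every $p\ge2$,*
$$\big\|L(u,v;\omega^{[1]})-L(u,v;\omega)\big\|_p\le C_p\Lambda\,m/\sigma.$$
*The same bound holds for the change in $L(u,v;\omega)$ when $u$ or $v$ is moved by two columns.*

*Proof.* For $h\in\mathbb Z_{\ge0}^m$, define $\omega^h$ like $\omega^{[q]}$, with $q=h_j$ on the $j$th slab. Put $F(h):=L(u,v;\omega^h)$.

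*Step 1: one large shift.* We claim that if $h$ and $h'$ differ in one coordinate $j$, by at most $\sigma^3$, then
$$\|F(h)-F(h')\|_p\le C_p\Lambda\sigma^2.\tag{21}$$
Outside a negligible event, both arrays satisfy $|L-\mu|\le\Lambda\sqrt\ell$ for all pairs within distance $3t$ of $u$. Since $\|F(h)\|_{2p}\le C_pt$, we may disregard the negligible event.

Let $(Y_s)$ be the geodesic in either array, and cut it into segments of $\sigma^4$ steps. Halve $[0,t]$ repeatedly and apply (11) at each halving. This shows that every segment has displacement at most $C\Lambda^{1/2}\sigma^3$.

Along slab $j$, the quantity $Y_s-\zeta(s)$ is nonincreasing, and it drops by at least $\sigma^4/2$ across each segment. So the slab consists of an initial run of segments on which $Y_s>\zeta(s)+2\sigma^3$, then at most two transitional segments, and then segments on which $Y_s\le\zeta(s)$.

The initial run, translated by $2|h_j-h_j'|$ columns in the appropriate direction, has the same weight in the other array. All other segments, apart from the transitional ones, keep their weight without translation. To obtain a connected path, replace the transitional segments, and the first and last segments of the run, by geodesics of the other array.

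At most four segments are replaced, and their endpoints move by at most $2\sigma^3$. Each had weight at most $2\sigma^4+\Lambda\sigma^2$. Each replacement has weight at least $2\sigma^4-C\Lambda\sigma^2$, because $\mu\ge2\ell-r^2/\ell$. This proves (21). The assertion about moving $u$ or $v$ follows in the same way, by replacing only the first or last segment.

*Step 2: averaging.* Let the $h_j$ be independent, uniform on $\{0,\dots,\sigma^3-1\}$, and independent of $\omega$. Since $(\omega^h)^{[1]}=\omega^{h+1_m}$, the difference $F(h+1_m)-F(h)$ has the law of $F(1_m)-F(0)$.

Put $F_0:=E[F(h)\mid\omega]$ and $F_1:=E[F(h+1_m)\mid\omega]$. By Burkholder's inequality [3], martingale differences satisfy $\|\sum\Delta_j\|_p\le C_p(\sum\|\Delta_j\|_p^2)^{1/2}$. Revealing the $h_j$ one at a time and using (21), we get
$$\|F(h)-F_0\|_p+\|F(h+1_m)-F_1\|_p\le C_p\sqrt m\,\Lambda\sigma^2.$$

To pass from $F_0$ to $F_1$, change the law of one coordinate at a time to the uniform law on $\{1,\dots,\sigma^3\}$. Each change moves mass $\sigma^{-3}$ from $0$ to $\sigma^3$. Hence (21) gives $\|F_1-F_0\|_p\le C_p\,m\sigma^{-3}\Lambda\sigma^2$. Both bounds equal $C_p\Lambda\sigma^5=C_p\Lambda m/\sigma$. ∎

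### F. Shifting a part of the geodesic

Call an even column $a$ *flat* if $[a-4t,a+4t]\subset[1,\min\{N,d\}]$ and $|\tau_x-1|\le1/t$ on this interval. By (H), all but $C\Lambda t^3\le C\Lambda d^{3/4}$ of the even columns in $[1,\min\{N,d\}]$ are flat.

**Proposition 11.** *Let $b$ be flat. Let $a=0$, or let $a$ be flat with $a\le b-10t$. For every integer $1\le q\le\sigma^{1/8}$,*
$$\sum_{a<x\le b}\frac{(\theta_{x+2q}-\theta_x)^2}{\theta_{x+2q}}+\sum_{a<x\le a+2q}(\theta_x-1)\le\sigma^{-1/4}.\tag{22}$$

*Proof. Step 1: a second array.* Let $\tilde\omega$ be an independent copy of $\omega$, and define
$$\omega'(s,x):=\begin{cases}\tilde\omega(s,x),&a+\zeta(s)<x\le a+\zeta(s)+2q,\\ \omega(s,x-2q),&a+\zeta(s)+2q<x\le b+\zeta(s)+2q,\\ \omega(s,x),&\text{otherwise.}\end{cases}$$
If $a=0$, read $a+\zeta(s)$ as $-\infty$, so that there is no cut at $a$. The array $\omega'$ has the law of $\omega$. Let $\pi(x):=x+2q$ for $a<x\le b$, and $\pi(x):=x$ otherwise. We let $\pi$ act on points through their columns.

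A *block* is a time interval $[jt,(j+1)t]$. Call a cell $Q$ of length $D$ *good* if it is regular and
$$|L(\pi u,\pi v;\omega')-L(u,v;\omega)|\le qm\sigma^{-1/2}\tag{23}$$
whenever $u,v$ lie at the two ends of a block meeting $Q$, and both are within $t/(2\sigma)$ of $b$, or both are within $t/(2\sigma)$ of $a\ne0$.

Near $a$ we have $\omega=(\omega')^{[q]}$, with the cut translated by $a$. Near $b$ we have $\omega'(s,x+2q)=\omega^{[q]}(s,x)$, with the cut translated by $b$. So the difference in (23) is a sum of at most $3q$ differences of the kinds bounded in Lemma 10. Since $\sigma$ is at least a fixed power of $D$, Markov's inequality with large $p$ and a union bound show that a cell fails to be good with negligible probability.

Call a block *spoiled* if it meets the first cell, the last cell, or a low cell that is not good.

*Step 2: a path for the second array.* We construct a path $\gamma'$ in the strip whose column at time $jt$ is
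$$y_j:=\max_i\{\pi(X_{it})-t|i-j|\}.$$
These are even numbers in $[1,N]$ with $|y_{j+1}-y_j|\le t$, so such paths exist.

If $jt$ is an endpoint of an unspoiled block, then $y_j=\pi(X_{jt})$. Otherwise there would be $i\ne j$ with $X_{jt}\le a<X_{it}$ and $X_{it}-X_{jt}>t|i-j|-2q$. Then $\gamma$ would move more than $t-2q$ columns in a block adjacent to $jt$. The cell containing $jt$ would be low, and hence good, contradicting Lemma 8.

On each block, we compare the $\tau$-weight of $\gamma'$ in $\omega'$ with the target $\sum_s\tau_{\pi(X_s)}\omega(s,X_s)$. There are three cases.

1. *Spoiled blocks.* Take any path in the strip with the prescribed endpoints. The first and last cells cause an expected loss of $O_N(1)$. A low cell $Q$ that is not good causes a loss of at most $CDZ_Q$, where
$$Z_Q:=\tfrac14\mathbf 1\{Q\text{ is not good}\}\max_{\mathcal R_Q}\omega.$$
This family is local, and $Ee^{Z_Q}-1$ is negligible by the Cauchy–Schwarz inequality. By Lemma 9, the expected total loss from these cells is at most $CD^{-1}T/N$.

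2. *Unspoiled blocks in which $\gamma$ avoids $[b,b+2w]$ and, if $a\ne0$, also $[a,a+2w]$.* Take $\pi\gamma$. This is a path, and $\omega'(s,\pi(X_s))=\omega(s,X_s)$ along it. There is no loss.

3. *The remaining blocks.* By Lemma 8, $\gamma$ stays within $C\Lambda w\le t/(2\sigma)$ of the relevant flat column. Let $u,v$ be its endpoints on the block, and take the $L$-geodesic of $\omega'$ from $\pi u$ to $\pi v$. All columns involved have $|\tau_x-1|\le1/t$, and $L(u,v;\omega)\le3t$. By (23), the loss is at most $qm\sigma^{-1/2}+6$. By (19), the expected number of such blocks is at most $C\Lambda(w/t)T/N=C\Lambda T/(mN)$.

*Step 3: comparison.* The expected $\tau$-weight of $\gamma'$ in $\omega'$ is at most $EG_T(\tau)=EW_\tau(\gamma)$. Therefore
$$E\sum_{s=1}^T\big(\tau_{\pi(X_s)}-\tau_{X_s}\big)\omega(s,X_s)\le C\Lambda q\sigma^{-1/2}\,T/N+O_N(1).$$
Divide by $T$, let $T\to\infty$, and use (18) and $S\le N$:
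$$\sum_{a<x\le b}\theta_x^2(\tau_{x+2q}-\tau_x)\le C\Lambda\sigma^{-3/8}.$$
Finally,
$$\theta_x^2(\tau_{x+2q}-\tau_x)=\frac{(\theta_{x+2q}-\theta_x)^2}{\theta_{x+2q}}+\theta_x-\theta_{x+2q}.$$
The last two terms telescope, and flatness gives $\sum_{b<x\le b+2q}(\theta_x-1)\le4q/t$. This proves (22). ∎

### G. Proof of (4)

Let $y\le(N+1)/2$ be a large integer. Choose the least $D=8^k$ with $d\ge4y$. Then $d\le28y$, $D\le N^{6/5}$ and $\sigma\ge cy^{1/288}$. If (H) holds at this scale, there are flat columns $a\in[y/4,y/2]$ and $b\in[5y/4,3y/2]$. We apply Proposition 11 twice.

*Step 1: hypothesis (H) holds at every scale.* For large $N$, take $y=\lfloor N/2\rfloor$. Then $D\ge N$, so (H) follows from (17) with an absolute constant. Use (22) with the column $b$ above and with $a=0$. We obtain
$$\sum_{x\le2q}(\theta_x-1)\le1\qquad\text{for all }q\le N^c.$$
The restriction of $\tau$ to the first $2q$ columns is admissible, so (6) gives $\sum_{x\le2q}(\tau_x-1)\le C\ln(2q)$. Adding the two inequalities yields
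$$\sum_{x\le2q}\frac{(\theta_x-1)^2}{\theta_x}\le C\ln(2q).$$
In particular, $\theta_x\le C\ln(2q)$ for $x\le2q$. It follows that
$$\sum_{x\le\min\{z,N\}}(\theta_x-1)^2\le C\ln^2z\tag{24}$$
for $2\le z\le N^c$. For larger $z$, and for bounded $N$, (24) follows directly from (17). Thus (H) holds at every scale, with an absolute constant $A$.

*Step 2: the pointwise bound.* Now take any large $y\le(N+1)/2$, and use (22) with $q=1$ and the flat columns $a,b$ above. Flatness bounds the second sum in (22) by $C/t$ in absolute value. By (24), $\theta_x\le C\ln y$ for $x\le b+2$. Hence
$$\sum_{a<x\le b}(\theta_{x+2}-\theta_x)^2\le C\sigma^{-1/4}\ln y.$$

Let $x_0\in\{a+1,a+2\}$ have the parity of $y$. Sum the increments of $(\theta_x-1)^2$ from $x_0$ to $y$ in steps of two. By the Cauchy–Schwarz inequality and (24),
$$(\theta_y-1)^2\le Ct^{-2}+C\big(\sigma^{-1/4}\ln y\big)^{1/2}\ln y.$$
Since $\sigma\ge cy^{1/288}$, this gives $|\theta_y-1|\le Cy^{-\delta}$ with $\delta=1/5000$.

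For bounded $y$, the same estimate follows from (24) after increasing $C$. Symmetry covers the other half of the strip. Since $|\bar\lambda_i-4\bar J|=4\bar J\,|\theta_{i+1}-1|$ and $\bar J\le1$, we obtain (4). Theorem 2 is proved. ∎

## V. Numerical example

**Example 12.** For $n=2$, the balance equations of the four-state chain give
$$\frac1{J(\lambda)}=\frac1{\lambda_0}+\frac1{\lambda_1}+\frac1{\lambda_2}-\frac1{\lambda_0+\lambda_2}.$$
Optimizing over symmetric vectors yields $\bar\lambda_1=3/(1+\sqrt3)$ and $\bar J=3/(1+\sqrt3)^2$. For the RFM, the optimal ratio $\lambda_1/\lambda_0$ is the real root of $r^3=r+1$ [9].

| Design | $\lambda_0=\lambda_2$ | $\lambda_1$ | TASEP current |
|---|---|---|---|
| Equal rates | 1 | 1 | 0.4000 |
| RFM optimum | 0.9023 | 1.1953 | 0.4002 |
| TASEP optimum | 0.9510 | 1.0981 | 0.4019 |

Already here, the mean-field design achieves less than a tenth of the possible improvement over equal rates.

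## VI. Discussion

The turnpike found in [9] is a property of the exclusion process itself. Its exponential boundary layers and its gain of order $1/n$ belong to the mean-field approximation only.

There is a simple heuristic for the difference. Restricting a homogeneous chain to $m$ bonds changes the RFM flow by order $m^{-2}$, and the TASEP current by order $m^{-1}$. One therefore expects that the bond at distance $x$ from an end can be slowed by order $x^{-2}$ in the first model and $x^{-1}$ in the second. Only the second series diverges, and it diverges logarithmically. The same scaling underlies the marginal behavior of a defect line discussed in [17].

Several questions remain open.

- Our exponent $\delta$ is very small. The heuristic suggests $\delta=1$, the largest value that (5) allows.
- We have not shown that $n(\bar J-1/4)/\ln n$ converges.
- We have not shown that the optimal rates increase toward the middle of the chain, as they do in the RFM [22].
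- Ribosomes cover several codons [11], [21], and their dwell times need not be exponential [10]. The last passage description extends to such models, but our estimates use exponential weights and particles that occupy one site.
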